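# THE DISTRIBUTION OF MARGINAL EFFECTS IN NONPARAMETRIC REGRESSION: EXACT MINIMAX RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Applied studies often summarize a nonparametric regression by the distribution of its estimated gradients. We determine how accurately the joint distribution of $m$ of the $d$ partial derivatives can be estimated in Wasserstein-1 distance. The data are i.i.d., the regression function lies in a Hölder ball of order $s>1$, the design density on the unit cube is bounded above and away from zero, and the errors have bounded conditional variance. Up to constants, the minimax risk is
$$\Lambda^{-1}(\Lambda/n)^{(s-1)/(2s+d)}+n^{-1/m},$$
where $\Lambda=\log n$ if $m(s-1)<d$, $\Lambda=\log\log n$ if $m(s-1)=d>m$, and $\Lambda=1$ otherwise. In the last case it is rate optimal to tabulate slopes computed with a bandwidth of the order that is optimal for the gradient. In the other two cases, tabulating the slopes of any smoother that is linear in the responses is suboptimal.

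## 1. Overview

A main reason to estimate a regression nonparametrically is that marginal effects may differ across units. With several covariates the gradient cannot be plotted, so what is reported is its distribution: the deciles of an elasticity, or a density plot of willingness to pay.

Henderson, Li, Parmeter & Yao (2015), henceforth HLPY, is a clear example. Following Rice (1986) and Müller, Stadtmüller & Schmitt (1987), they argue that smoothing should be tuned to the gradient, and they propose a selector whose bandwidths have order $n^{-1/(d+6)}$. Among their motives is the recovery of the distribution of preferences, and their empirical evidence consists largely of deciles and densities of estimated elasticities. However, noise spreads estimated slopes out, while smoothing erases real variation. This leaves two questions. How well can the distribution of marginal effects be learned? And is a well tuned gradient estimator the right way to learn it?

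Existing work approaches these questions from three sides. The first is estimation of the gradient itself, for which the optimal rate is $n^{-(s-1)/(2s+d)}$ (Stone 1982). This gives an upper bound for the distribution. It gives no lower bound, because estimating a distribution does not require knowing which unit has which effect. Indeed, average derivatives can be estimated at the rate $n^{-1/2}$ under suitable conditions (Härdle & Stoker 1989).

The second treats the distribution at regular values, where the effect function has a nonvanishing gradient. Chernozhukov, Fernández-Val & Luo (2018) give limit theory for sorted effects when the first stage obeys a functional central limit theorem. For integrals over an upper contour set of a sufficiently smooth regression function, Chen & Gao (2026) obtain the one-dimensional rate $n^{-s/(2s+1)}$. See also Chen, Chen & Gao (2025) and Munch & Gerds (2026) on conditional average treatment effects. Regularity is a substantive restriction here. It fails when an effect is constant on part of the population, and so it fails in the linear model that usually serves as the benchmark.

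The third concerns nonsmooth functionals and unordered parameters. For the $L_1$ norm of a Hölder function in white noise, Lepski, Nemirovski & Spokoiny (1999) attain the rate $(n\log n)^{-s/(2s+1)}$ and leave a logarithmic gap to their lower bound. Han, Jiao & Mukherjee (2020) obtain sharp rates over Nikolskii–Besov balls. For normal means and discrete distributions, see Cai & Low (2011), Valiant & Valiant (2011) and Rigollet & Weed (2019). The work closest in spirit to ours is Han, Jiao & Weissman (2018). They estimate a sorted probability vector by local moment matching, and find that the empirical distribution can be improved only when the alphabet is large.

We answer both questions for every $d$, every $m\le d$ and every $s>1$, under the assumptions listed in the abstract. No regularity of level sets is imposed, the design density need not be continuous, and the error distribution is unknown. The bounds match up to constants. To our knowledge the minimax rate for this problem has not been determined before.

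The answer depends on whether $m(s-1)$ is below, at or above $d$. Below this threshold, many distant neighborhoods must share nearly the same effect, and pooling them removes part of the noise. Above it, a staircase function of the kind introduced by Whitney (1935) gives each neighborhood its own effect, and pooling fails even when $m=1$. At the threshold, with $m<d$, the rate contains an iterated logarithm. The upper bound there rests on a quantitative relative of the endpoint Morse–Sard theorems of Bates (1993) and Moreira (2001).

Section 2 describes the estimator and states the results. Section 3 specializes them to the dimensions of the HLPY applications, and Section 4 concludes. The statistical arguments are in Appendix A and the two geometric lemmas are in Appendix B.

## 2. A Pooled Estimator and Its Asymptotic Behavior

### 2.1. Informal Discussion and an Example

Throughout, write
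$$a=s-1,\qquad B=2s+d.$$
This subsection is motivation only.

Suppose that a production function is Cobb–Douglas, so that each elasticity is constant. Local slopes with bandwidth $h$ still show a spread of order $(nh^{d+2})^{-1/2}$. A large bandwidth removes this spurious heterogeneity, but it would also hide real heterogeneity of size $h^a$. Balancing the two gives $n^{-a/B}$.

Now suppose that $N$ separate neighborhoods are known to have roughly the same effect. Averaging over them, we can estimate on the order of $\log N$ moments of their effects. Knowing $\Lambda$ moments of a distribution on an interval determines it to within a fraction of order $1/\Lambda$ of the length of the interval. An unbiased estimate of a $\Lambda$th power can be formed from $\Lambda$ independent subsamples, each of which has accuracy $(\Lambda/n)^{a/B}$. This suggests the rate
$$r_n(\Lambda)=\frac1\Lambda\Big(\frac\Lambda n\Big)^{a/B},\qquad \Lambda\approx\log N. \tag{1}$$

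How large is $N$? There are $h^{-d}$ neighborhoods, and about $h^{-ma}$ distinguishable values for $m$ effects. If $ma<d$, then $N$ is at least a power of $n$. One might expect the same whenever $m<d$, since a level set should have dimension $d-m$. That expectation is wrong. When $ma>d$, a fixed share of the population can sit on flat terraces of width $h$, no two of which have the same height to within order $h^a$. When $ma=d>m$, the ramps between terraces take up room at every scale, and the worst case for $N$ is a power of $\log n$.

### 2.2. The Target and an Infeasible Estimator

Consider the model
$$y_i=g(x_i)+u_i,\qquad x_i\in[0,1]^d,\quad i=1,\dots,n. \tag{2}$$
Let $\beta(x)=(\partial_1g(x),\dots,\partial_mg(x))^T$ collect the marginal effects of interest. The target is the distribution $\nu$ of $\beta(x_i)$. Write $\nu(\phi)=\int\phi\,d\nu$, and let $\Phi$ be the class of 1-Lipschitz functions on $\mathbb R^m$. The loss is
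$$W(\tilde\nu,\nu)=\sup_{\phi\in\Phi}|\tilde\nu(\phi)-\nu(\phi)|. \tag{3}$$
When $m=1$, this is the area between the estimated and the true quantile curves.

Fix a continuous symmetric density $w$ on $\mathbb R^m$ that has a finite first moment and whose characteristic function $w^*$ vanishes outside the unit ball. The normalized square of the Fourier transform of a smooth even bump with small support will do. Put $w_b(z)=b^{-m}w(z/b)$.

If $\beta$ were known, replacing the point mass at each $\beta(x_i)$ by a copy of $w_b$ would move the distribution by $O(b)$. In coordinates centered at any point $q$, this copy is
$$w_b\big(z-(\beta(x)-q)\big)=(2\pi)^{-m}\int w^*(b\omega)\,e^{-\mathrm i\omega^Tz}\,e^{\mathrm i\omega^T(\beta(x)-q)}\,d\omega. \tag{4}$$
Only the last factor is unknown. We need a nearly unbiased estimate of it for $|\omega|\le1/b$, with $b$ much smaller than the error in any individual slope.

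### 2.3. A Feasible Estimator

The construction uses an integer $\Lambda\le\lceil\log n\rceil$, the bound $L$ from the assumptions below, and three constants $A,\eta,\theta$. These constants depend only on $(d,m,s,L)$ and are fixed in Appendix A.

*Blocks.* The covariates of the first $n'=\lceil n/2\rceil$ observations serve as evaluation points, with empirical distribution $\mu_n$. From the other observations take $2\Lambda$ consecutive blocks whose sizes are independent Poisson variables with mean $\ell=n/(8\Lambda)$. If the data run out, which has probability at most $e^{-cn}$, report the point mass at zero.

*Slopes.* For $h$ a power of $1/2$, partition $[0,1]^d$ into dyadic cubes $I$ of side $h$ with lower corners $o_I$. Let $U$ be an orthonormal basis, with first element 1, of the polynomials of degree at most $p=\lceil s\rceil-1$ on $[0,1]^d$. Within one block and one cube, regress $y_i$ on $U_i=U((x_i-o_I)/h)$ by least squares. For $x\in I$, let $\hat\beta_h(x)$ be the first $m$ partial derivatives of the fit at $x$, provided that all eigenvalues of
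$$G=(\ell h^d)^{-1}\sum_{x_i\in I}U_iU_i^T$$
lie in $[1/(2L),2L]$. Otherwise set $\hat\beta_h(x)=0$.

Let $H$ be the power of $1/2$ in $[\ell^{-1/B},2\ell^{-1/B})$, and put
$$\tau=H^a,\qquad h_j=2^{-j}H\quad(0\le j\le J),\qquad J=\lceil a^{-1}\log_2\Lambda\rceil.$$
Note that $\tau/\Lambda\asymp r_n(\Lambda)$. When $\Lambda=1$ we stop here. The *plug-in estimator* is the empirical distribution of $\hat\beta_H(x)$ over the evaluation points, computed from the first block. The remaining steps are for large $\Lambda$.

*Centers.* Take the coordinatewise median of $\hat\beta_H(x)$ over the first $\Lambda$ blocks. Round it to the nearest point of the lattice $\tau\mathbb Z^m$, and call the result $q(x)$.

*Exponentials.* Each of the other $\Lambda$ blocks yields increments
$$Z_0(x)=\hat\beta_{h_0}(x)-q(x),\qquad Z_j(x)=\hat\beta_{h_j}(x)-\hat\beta_{h_{j-1}}(x)\quad(1\le j\le J).$$
Let $t_j=\theta\Lambda2^{-ja}$ and $K_j=\lceil e^2t_j+\sqrt\Lambda\rceil$. Assign $K_j$ blocks to scale $j$, using no block twice, and let $Z_{j1}(x),\dots,Z_{jK_j}(x)$ be the resulting copies of $Z_j(x)$. Define
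$$\Pi_x(\omega)=\prod_{j=0}^J\ \sum_{k=0}^{K_j}\frac{\mathrm i^k}{k!}\prod_{l=1}^k\omega^TZ_{jl}(x),\qquad \tilde\Pi_x(\omega)=\Pi_x(\omega)\,1\{|\Pi_x(\omega)|\le e^{3\eta\Lambda}\}. \tag{5}$$

*Pooling.* Let $b=A\tau/(\theta\Lambda)$ and $R=2A\tau$. The feasible version of (4) is
$$\hat w_x(z)=\mathrm{Re}\,(2\pi)^{-m}\int w^*(b\omega)\,e^{-\mathrm i\omega^Tz}\,\tilde\Pi_x(\omega)\,d\omega.$$
Set
$$T_x(\phi)=\phi(q(x))+\int_{|z|\le R}\big[\phi(q(x)+z)-\phi(q(x))\big]\hat w_x(z)\,dz,\qquad T(\phi)=\int T_x(\phi)\,\mu_n(dx). \tag{6}$$
Thus $T$ is a signed measure of total mass one. The *pooled estimator* $\hat\nu$ is a probability distribution on $[-L,L]^m$ that minimizes $\sup_{\phi\in\Phi}|T(\phi)-\hat\nu(\phi)|$ to within $1/n$.

Estimating exponentials in order to estimate a nonsmooth functional is due to Lepski et al. (1999). Localizing with a first sample and then projecting follows Han et al. (2018). Truncating higher-order terms according to resolution goes back to Kerkyacharian & Picard (1996). The feature of (5) that yields the sharp rate is that the degree $K_j$ starts at order $\Lambda$ and falls geometrically with the scale, down to order $\sqrt\Lambda$. Fine increments are noisy, but their means are uniformly small, so high powers of them are not needed.

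### 2.4. Theoretical Properties

Fix $d\ge1$, $1\le m\le d$, $s>1$ and $L>1$.

**Assumption 2.1.** The pairs $(x_i,y_i)$ are i.i.d., and $x_i$ has a density $f$ on $[0,1]^d$ with $1/L\le f\le L$.

**Assumption 2.2.** $E(u_i|x_i)=0$ and $E(u_i^2|x_i)\le L$.

**Assumption 2.3.** With $p=\lceil s\rceil-1$,
$$\|g\|_s=\max_{|\alpha|\le p}\sup_x|D^\alpha g(x)|+\max_{|\alpha|=p}\sup_{x\ne x'}\frac{|D^\alpha g(x)-D^\alpha g(x')|}{|x-x'|^{s-p}}\le L.$$

Let $\mathcal P_s$ be the set of distributions that satisfy these assumptions. The symbol $\asymp$ means that the ratio of the two sides lies between two positive constants, depending only on $(d,m,s,L)$, for all large $n$. Our main result is the following.

**Theorem 2.1.** *Define*
$$\Lambda_n=\begin{cases}\lceil\log n\rceil&\text{if }m(s-1)<d,\\ \lceil\log\log n\rceil&\text{if }m(s-1)=d\text{ and }m<d,\\ 1&\text{if }m(s-1)>d,\text{ or if }m=d\text{ and }s=2.\end{cases}$$
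*Then, with the infimum taken over all estimators,*
$$\inf_{\tilde\nu}\sup_{\mathcal P_s}E\,W(\tilde\nu,\nu)\ \asymp\ \frac1{\Lambda_n}\Big(\frac{\Lambda_n}n\Big)^{\frac{s-1}{2s+d}}+n^{-1/m}.$$
*The rate is attained by the pooled estimator with $\Lambda=\Lambda_n$ in the first two cases, and by the plug-in estimator in the third.*

The term $n^{-1/m}$ is the cost of not knowing $f$. It dominates only if $m(s-1)>2s+d$, which requires $m\ge3$. The first term remains a lower bound when the design is known to be uniform and the errors are known to be standard normal.

The next theorem concerns standard practice. Call an estimator a *linear plug-in* if it puts probabilities $\pi_k$ on finitely many points $M_k\mathbf y$, where $\mathbf y=(y_1,\dots,y_n)^T$. The $\pi_k$ and the $m\times n$ matrices $M_k$ may depend on the covariates and on independent randomization, but not on the responses. This covers kernel, local polynomial, spline and series slopes, with or without trimming or leaving one out. It does not cover smoothing parameters chosen from the responses.

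**Theorem 2.2.** *For all $d$, $m\le d$ and $s>1$, with the infimum taken over linear plug-ins,*
$$\inf_{\tilde\nu}\sup_{\mathcal P_s}E\,W(\tilde\nu,\nu)\asymp n^{-\frac{s-1}{2s+d}}+n^{-1/m}.$$
*Hence some linear plug-in is rate optimal if and only if the third case of Theorem 2.1 holds.*

The threshold arises from estimating all Lipschitz summaries at once. It is absent for a single summary, such as the mean absolute effect.

**Theorem 2.3.** *For all $d$, $m\le d$ and $s>1$, the estimator (6) with $\Lambda=\lceil\log n\rceil$ satisfies, for large $n$,*
$$\sup_{\phi\in\Phi}\sup_{\mathcal P_s}E|T(\phi)-\nu(\phi)|\le\frac C{\log n}\Big(\frac{\log n}n\Big)^{\frac{s-1}{2s+d}}.$$
*For $\phi(z)=|z|$, no estimator has a worst-case risk of smaller order.*

This is the gradient analogue of the problem of Lepski et al. (1999), with no logarithmic gap. Since $a/B<1/2$, the rate is strictly faster than $(n\log n)^{-a/B}$, the analogue of their upper bound.

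Finally, below the threshold the degree of smoothing can be chosen from the data at no cost in rate.

**Theorem 2.4.** *Let $1<s_0<s_1<1+d/m$. There are a constant $C$ and an estimator $\check\nu$, both depending on $(d,m,s_0,s_1,L)$ but not on $s$, such that*
$$\sup_{s\in[s_0,s_1]}\sup_{\mathcal P_s}\Pr\Big\{W(\check\nu,\nu)>\frac C{\log n}\Big(\frac{\log n}n\Big)^{\frac{s-1}{2s+d}}\Big\}\to0.$$

## 3. Implications for the Housing and Public Capital Examples

The bandwidth order $n^{-1/(d+6)}$ of HLPY corresponds to $s=3$. Their housing example has one covariate and their production function has four. Table 1 gives the rates in these dimensions. The production data form a panel, so the table describes an i.i.d. version of that problem.

**Table 1.** Worst-case Wasserstein risk for $s=3$.

| Target | $d$ | $m$ | Best linear plug-in | Minimax |
|---|---|---|---|---|
| Implicit price of lot size | 1 | 1 | $n^{-2/7}$ | $n^{-2/7}$ |
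| Public capital elasticity | 4 | 1 | $n^{-1/5}$ | $n^{-1/5}(\log n)^{-4/5}$ |
| Both capital elasticities, jointly | 4 | 2 | $n^{-1/5}$ | $n^{-1/5}(\log\log n)^{-4/5}$ |
| Three or four effects, jointly | 4 | 3, 4 | $n^{-1/5}$ | $n^{-1/5}$ |

The table gives partial support to gradient based smoothing. A bandwidth of the gradient-optimal order always delivers the best possible power of $n$ for the distribution, and in the first and last rows it delivers the exact minimax rate.

The table also carries a warning. The distribution of one elasticity is a one-dimensional object, but without further restrictions its exponent is that of the four-dimensional gradient. The rates available for average derivatives or at regular values do not carry over to the whole quantile curve uniformly over the model.

## 4. Concluding Remarks

We have found the minimax Wasserstein rate for the joint distribution of any set of marginal effects under Assumptions 2.1 to 2.3. We have also identified exactly when tabulating the slopes of a linear smoother can attain it.

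The results are asymptotic and concern the worst case. The pooled estimator needs the bound $L$, its constants have not been optimized, and we have not studied its finite-sample behavior. A practical version would be useful. Adaptation across the threshold, dependent data, discrete covariates and Wasserstein distances of higher order are not treated here.

## Appendix A. Proof of Theorems 2.1 to 2.4

We use the following conventions.

1. The sample size is large. The letters $C,c$ denote positive constants that depend only on $(d,m,s,L)$ and the fixed tuning choices. The symbol $|\cdot|$ denotes Euclidean norm or Lebesgue measure, and $\mu$ is the distribution of $x_i$.

2. We analyze the estimators as though the blocks never ran out of data. This changes risks and probabilities by at most $Ce^{-cn}$. The blocks are then independent Poisson processes, so their restrictions to disjoint cubes are independent.

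3. $E_*$ denotes expectation given the evaluation points and the first $\Lambda$ blocks.

4. A point $x$ is *good* if $|q(x)-\beta(x)|\le C_0\tau$, with $C_0$ from Lemma A.2. For $q\in\tau\mathbb Z^m$ put
$$S_q=\{x:|\beta(x)-q|\le C_0\tau\},\qquad \Gamma=\sum_q\Big(\sum_I|S_q\cap I|^2\Big)^{1/2},$$
where $I$ runs over the dyadic cubes of side $H$. Each $x$ lies in at most $C$ of the sets $S_q$, and at most $C\tau^{-m}$ of these sets are nonempty.

5. Let $\nu_n$ be the empirical distribution of the true $\beta(x)$ over the evaluation points. For distributions on a bounded subset of $\mathbb R^m$, Theorem 1 of Fournier & Guillin (2015) gives
$$E\,W(\nu_n,\nu)\le C(n^{-1/m}+n^{-1/2}\log n). \tag{A.1}$$

6. If all derivatives of $F$ of order $k$ are bounded by $Mv^{-k}$ for $0\le k\le p+1$, where $v\le1$, then
$$\|F\|_s\le CMv^{-s}. \tag{A.2}$$
To see this, treat distances below and above $v$ separately.

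**Proof of Theorem 2.1 (upper bound).** For the plug-in estimator, Lemma A.1 with $j=0$ and (A.1) bound the risk by $C(n^{-a/B}+n^{-1/m})$, because $a/B<1/2$. This holds for all $(d,m,s)$ and settles the third case.

In the first two cases $ma\le d$ and $\Lambda=\Lambda_n\to\infty$. By the definition of $\hat\nu$,
$$W(\hat\nu,\nu)\le2\sup_{\phi\in\Phi}|T(\phi)-\nu(\phi)|+1/n.$$
Write $T(\phi)-\nu_n(\phi)=D_1(\phi)+D_2(\phi)+D_3(\phi)$, where
$$\begin{aligned}D_1(\phi)&=\int_{\text{good}}[E_*T_x(\phi)-\phi(\beta(x))]\,\mu_n(dx),\\ D_2(\phi)&=\int_{\text{not good}}[T_x(\phi)-\phi(\beta(x))]\,\mu_n(dx),\\ D_3(\phi)&=\int_{\text{good}}[T_x(\phi)-E_*T_x(\phi)]\,\mu_n(dx).\end{aligned}$$
Lemma A.3 gives
$$\sup_\phi|D_1(\phi)|\le C\tau/\Lambda. \tag{A.3}$$

Put $V=\tau\Lambda^me^{3\eta\Lambda}$. The truncation in (5) gives $|\hat w_x|\le Cb^{-m}e^{3\eta\Lambda}$, and $R/b=2\theta\Lambda\le\Lambda$. Hence $|T_x(\phi)-\phi(\beta(x))|\le|q(x)-\beta(x)|+CV$ for all $x$ and all $\phi\in\Phi$. The evaluation points are independent of $q(\cdot)$, so Lemma A.2 yields
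$$E\sup_\phi|D_2(\phi)|\le CVe^{-\Lambda}. \tag{A.4}$$

For $D_3$, let $G_q\subset S_q$ be the set of good points with $q(x)=q$. On $G_q$ the bracket in (6) does not depend on $x$, and its absolute value is at most $R$. Therefore
$$\sup_\phi|D_3(\phi)|\le R\sum_q\int_{|z|\le R}\Big|\sum_I\int_{G_q\cap I}[\hat w_x(z)-E_*\hat w_x(z)]\,\mu_n(dx)\Big|\,dz.$$
For $x\in I$, the function $\hat w_x$ uses only observations in $I$, since the dyadic partitions are nested. Under $E_*$ the terms indexed by $I$ are thus independent and centered, and they are bounded by $Cb^{-m}e^{3\eta\Lambda}\mu_n(S_q\cap I)$. It follows that
$$E_*\sup_\phi|D_3(\phi)|\le CV\sum_q\Big(\sum_I\mu_n(S_q\cap I)^2\Big)^{1/2}.$$
For a fixed set $S$ we have $E\mu_n(S)^2\le\mu(S)^2+\mu(S)/n'$. By the inequalities of Jensen and Cauchy–Schwarz and convention 4,
$$E\sup_\phi|D_3(\phi)|\le CV\big(\Gamma+(\tau^{-m}/n)^{1/2}\big)\le CV(\Gamma+n^{-s/B}). \tag{A.5}$$
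The last step uses $\tau^{-m}\le H^{-d}\le n^{d/B}$.

By Lemma B.1, in both cases there is $c_1>0$, not depending on $\eta$ or $\theta$, such that
$$\Gamma+n^{-s/B}+e^{-\Lambda}\le Ce^{-c_1\Lambda}.$$
Fix $\eta\le c_1/6$, and take $A$ and $\theta$ from Lemma A.3. Since $ma\le d$, the bound (A.1) is smaller than $r_n(\Lambda)$ by a power of $n$. Combining (A.1) with (A.3) to (A.5) gives
$$W(\hat\nu,\nu)\le Cr_n(\Lambda)+\Xi,\qquad \Xi\ge0,\qquad E\,\Xi\le Cr_n(\Lambda)e^{-c\Lambda}. \tag{A.6}$$
This proves the upper bound. $\square$

**Proof of Theorem 2.1 (lower bound).** We proceed in four steps.

*Step 1: a family of regressions.* Let the design be uniform and the errors independent standard normal. Fix a smooth nonzero $\psi$ with compact support in $(0,1)^d$, such that $|\psi|\le1$ and $|\nabla\psi|\le1$. The vector $\nabla_m\psi$ of its first $m$ partial derivatives is not identically zero.

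Given $g^\circ$ with $\|g^\circ\|_s\le1/2$ and nonoverlapping cubes $I$ of side $h$, put
$$g_\vartheta(x)=g^\circ(x)+\kappa h^s\sum_I\vartheta_I\,\psi\big((x-o_I)/h\big),\qquad \vartheta_I\in[-1,1]. \tag{A.7}$$
By (A.2), $\|g_\vartheta\|_s\le1$ if the constant $\kappa\le1/2$ is small. We will always have $h\asymp(\Lambda_n/n)^{1/B}$ and $nh^B\le\Lambda_n$.

Let $\mathcal D$ be the event that no cube contains more than $2nh^d$ design points. Since $nh^d$ exceeds a power of $n$, the Chernoff bound gives $\Pr(\mathcal D)\to1$. Given the design,
$$\big(g_\vartheta(x_i)-g^\circ(x_i)\big)_{i\le n}=\sum_I\vartheta_I\lambda_I\mathbf e_I,$$
where $\lambda_I\ge0$ and the vectors $\mathbf e_I$ with $\lambda_I>0$ are orthonormal. The experiment is therefore equivalent to observing independent variables $\xi_I\sim N(\lambda_I\vartheta_I,1)$. On $\mathcal D$,
$$\lambda_I^2\le2\kappa^2nh^B\le\Lambda_n.$$

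If functions $\phi_P\in\Phi$ vanish outside disjoint open sets, then every sum $\sum_P\pm\phi_P$ belongs to $\Phi$. Hence
$$W(\tilde\nu,\nu)\ge\sum_P|\tilde\nu(\phi_P)-\nu(\phi_P)|. \tag{A.8}$$

*Step 2: terraces.* We choose $g^\circ$ so that $\nabla_mg^\circ$ equals a constant $z_P$ on each member $P$ of a family of disjoint cubes, called terraces. Their total volume will be at least $2^{-d}$, and the $z_P$ will be at least $2\kappa h^a$ apart. Each terrace is divided into $N$ cubes of side $h$, and these are the cubes in (A.7).

(a) If $ma<d$, take $g^\circ=0$, the single terrace $[0,1]^d$, and $h^{-1}=\lceil(n/\Lambda_n)^{1/B}\rceil$. Then $N=h^{-d}$, so $\log N\asymp\Lambda_n$.

(b) If $ma=d>m$, take the function of Lemma B.2 with depth $Q$, and let $N^{1/d}=\lceil Q^{(s+1)/a}\rceil$. Then $h\asymp2^{-Q}Q^{-(s+1)/a}$ and $h^a\le2^{-Qa}Q^{-s-1}$, so the separation holds for small $\kappa$. Let $Q$ be the smallest depth with $nh^B\le\Lambda_n$. Successive values of $h$ have bounded ratios, so $h\asymp(\Lambda_n/n)^{1/B}$. Also $Q\asymp\log n$, so $\log N\asymp\Lambda_n$.

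(c) If $ma>d$, use Lemma B.2 with $N=1$ and the smallest depth for which $nh^B\le1$. Then $h\asymp n^{-1/B}$, and the separation again holds for small $\kappa$.

Put $\phi_P(z)=\min(|z-z_P|-\kappa h^a,0)$. On a cube $I\subset P$, the marginal effects of $g_\vartheta$ are
$$z_P+\kappa h^a\vartheta_I\nabla_m\psi\big((x-o_I)/h\big).$$
At the effects of points in other terraces, $\phi_P$ vanishes. Outside the terraces, the effects do not depend on $\vartheta$. Thus, for constants $c_P$ free of $\vartheta$,
$$\nu(\phi_P)=c_P+\kappa h^{a+d}\Big(\int|\nabla_m\psi|\Big)\sum_{I\subset P}|\vartheta_I|. \tag{A.9}$$

Give each vector $(\vartheta_I)_{I\subset P}$ the prior of Lemma A.4, independently across terraces. Given the design, the observations from other terraces are independent of the parameters and observations in $P$. On $\mathcal D$, each term of (A.8) therefore has Bayes risk at least $ch^{a+d}N/\Lambda_n$. There are at least $2^{-d}/(Nh^d)$ terraces. The minimax risk is thus at least $ch^a/\Lambda_n\asymp r_n(\Lambda_n)$.

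*Step 3: the case $m=d$, $s=2$.* Take $g^\circ(x)=c_0|x|^2/2$ with $c_0$ small, and partition $[0,1]^d$ into cubes of side $h=1/\lceil n^{1/B}\rceil$. Let $\vartheta_I\in\{0,1\}$ and $\varepsilon=\kappa/c_0$. For $v\in(0,1)^d$,
$$\nabla g_\vartheta(o_I+hv)=c_0\big[o_I+h\big(v+\varepsilon\vartheta_I\nabla\psi(v)\big)\big].$$
For small $\varepsilon$, the point $v+\varepsilon\nabla\psi(v)$ remains in $(0,1)^d$. The functions
$$\phi_I(z)=c_0h\,\psi\big((z/c_0-o_I)/h\big)$$
satisfy the condition for (A.8), and
$$\nu(\phi_I)=c_0h^{1+d}\int\psi\big(v+\varepsilon\vartheta_I\nabla\psi(v)\big)\,dv.$$
Changing $\vartheta_I$ from 0 to 1 changes this by $c_0h^{1+d}\big(\varepsilon\int|\nabla\psi|^2+O(\varepsilon^2)\big)\ge ch^{1+d}$. Lemma A.4(i) and (A.8) now give the lower bound $ch\asymp r_n(1)$.

*Step 4: the term $n^{-1/m}$.* For any $(d,m,s)$, fix $g(x)=c_0|x|^2/2$. Then $\beta(x)=c_0\bar x$, where $\bar x$ denotes the first $m$ coordinates of $x$. Partition $[0,1]^m$ into cubes of side $h=1/\lceil n^{1/m}\rceil$. Let $\psi_0$ be a bump on $(0,1)^m$ with the properties of $\psi$ and with integral zero. For small $\kappa$ and $\vartheta_I\in\{0,1\}$, the densities
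$$f_\vartheta(x)=1+\kappa\sum_I\vartheta_I\psi_0\big((\bar x-o_I)/h\big)$$
satisfy Assumption 2.1.

Define $\phi_I$ as in Step 3, with $\psi_0$ in place of $\psi$. Then $\nu(\phi_I)=c_0\kappa h^{1+m}\vartheta_I\int\psi_0^2$. Changing one $\vartheta_I$ changes the law of the sample by at most $C\kappa^2nh^m\le C\kappa^2$ in squared Hellinger distance. Assouad's lemma (Tsybakov 2009, Theorem 2.12) and (A.8) give the lower bound $ch\asymp n^{-1/m}$. $\square$

**Proof of Theorem 2.2.** The plug-in estimator of Section 2.3 is a linear plug-in, and its risk was bounded above. The lower bound $cn^{-1/m}$ is Step 4. It remains to prove the lower bound $cn^{-a/B}$.

Let a linear plug-in have worst-case risk $\mathcal R$. Its first absolute moment is $S(\mathbf y)$, where $S(\mathbf v)=\sum_k\pi_k|M_k\mathbf v|$ is a seminorm on $\mathbb R^n$. Take a uniform design and standard normal errors $\mathbf u$. The choice $g=0$ shows that $ES(\mathbf u)\le\mathcal R$.

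Next use (A.7) with $g^\circ=0$, a partition into cubes of side $h=1/\lceil n^{1/B}\rceil$, and independent random signs $\vartheta_I$. Then $\int|z|\,d\nu=c_2h^a$ for a constant $c_2>0$, and $\lambda_I\le1$ on $\mathcal D$. Condition on a design in $\mathcal D$ and on any randomization. With sums taken over the cubes with $\lambda_I>0$,
$$ES\Big(\sum\vartheta_I\lambda_I\mathbf e_I\Big)\le ES\Big(\sum\vartheta_I\mathbf e_I\Big)\le\sqrt{\pi/2}\;ES\Big(\sum(\mathbf e_I^T\mathbf u)\mathbf e_I\Big)\le\sqrt{\pi/2}\;ES(\mathbf u).$$
The first inequality holds because the left side is convex and even in each $\lambda_I$. The other two are Jensen's inequality, conditioning first on the signs of the $\mathbf e_I^T\mathbf u$ and then on their values.

Hence $E[S(\mathbf y)1_{\mathcal D}]\le3\mathcal R$. Since $z\mapsto|z|$ belongs to $\Phi$,
$$\mathcal R\ge E\big[(c_2h^a-S(\mathbf y))1_{\mathcal D}\big]\ge c_2h^a/2-3\mathcal R.$$
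Thus $\mathcal R\ge cn^{-a/B}$. In the first two cases of Theorem 2.1 the minimax risk is $o(n^{-a/B})$, which proves the last assertion. $\square$

**Proof of Theorem 2.3.** The bounds (A.3) and (A.4) did not use $ma\le d$. For fixed $\phi$, the term $D_3(\phi)$ is a sum over $I$ of conditionally independent centered terms bounded by $CV\mu_n(I)$. Hence
$$E|D_3(\phi)|\le CV\Big(E\sum_I\mu_n(I)^2\Big)^{1/2}\le CVH^{d/2}.$$
With $\Lambda=\lceil\log n\rceil$ and $\eta$ small, this bound and (A.4) are $o(\tau/\Lambda)$. Also $E|\nu_n(\phi)-\nu(\phi)|\le Cn^{-1/2}$. This proves the upper bound.

Construction (a), with $\lceil\log n\rceil$ in place of $\Lambda_n$, is available for all $(d,m,s)$. In that construction $\int|z|\,d\nu$ differs from (A.9) by a constant, so Lemma A.4(ii) gives the lower bound. $\square$

**Proof of Theorem 2.4.** We use the method of Lepski (1991). Let $\varrho(t)$ be the rate in the theorem at smoothness $t$. It decreases in $t$, and it changes by a bounded factor when $t$ changes by $1/\log n$. Take a grid in $[s_0,s_1]$ that starts at $s_0$ and has spacing $1/\log n$.

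For $t\le s$ we have $\|g\|_t\le L'$, where $L'\ge L$ depends only on $L$ and $d$. For each grid point $t$, let $\hat\nu_t$ be the pooled estimator for smoothness $t$, bound $L'$ and $\Lambda=\lceil\log n\rceil$.

The constants in (A.6) depend on $t$ only through the polynomial degree and through positive upper and lower bounds on $t-1$ and $d-m(t-1)$. They are therefore uniform over the grid. By Markov's inequality and a union bound, there is $C_*$ such that, with probability at least $1-Cn^{-c}\log n$,
$$W(\hat\nu_t,\nu)\le C_*\varrho(t)\quad\text{for all grid points }t\le s.$$

Let $\hat t$ be the largest grid point $t$ such that $W(\hat\nu_t,\hat\nu_{t'})\le2C_*\varrho(t')$ for all grid points $t'\le t$. Put $\check\nu=\hat\nu_{\hat t}$, and let $t_*$ be the largest grid point not exceeding $s$. On the event above, $\hat t\ge t_*$, and so $W(\check\nu,\nu)\le3C_*\varrho(t_*)\le C\varrho(s)$. $\square$

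**Lemma A.1.** *Uniformly in $x$ and $0\le j\le J$,*
$$|E\hat\beta_{h_j}(x)-\beta(x)|\le C\tau2^{-ja},\qquad E|\hat\beta_{h_j}(x)-\beta(x)|^2\le C\tau^22^{j(d+2)}.$$

**Proof of Lemma A.1.** Let $h=h_j$. Since $2^J\le2\Lambda^{1/a}$, we have $\ell h^d\ge n^c$. The eigenvalues of $EG$ lie in $[1/L,L]$. Bernstein's inequality for Poisson sums, applied to each entry of $G$, shows that the eigenvalue condition fails with probability at most $Ce^{-c\ell h^d}$. On that event the error is $|\beta(x)|\le C$, so its contribution is negligible.

Now condition on covariates for which the eigenvalue condition holds. The first diagonal entry of $G$ shows that the cube contains at most $2L\ell h^d$ observations. The fit reproduces the Taylor polynomial of $g$ at $x$, and the Taylor remainder on the cube is at most $Ch^s$. The remainder therefore changes the fitted coefficients by at most $Ch^s$. The errors add a centered vector with second moment at most $C/(\ell h^d)$.

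Differentiating the fit multiplies these perturbations by at most $C/h$. Finally, $h^a=\tau2^{-ja}$, and $\ell H^B\ge1$ gives $(\ell h^{d+2})^{-1}\le\tau^22^{j(d+2)}$. $\square$

**Lemma A.2.** *There is $C_0$ such that, for $\Lambda\ge2$ and every $x$,*
$$\Pr(x\text{ is not good})\le e^{-\Lambda},\qquad E\big[|q(x)-\beta(x)|\,1\{x\text{ is not good}\}\big]\le2C_0\tau e^{-\Lambda}.$$

**Proof of Lemma A.2.** A coordinate of the median can err by more than $t\tau$ only if at least half of the block estimates do. By Lemma A.1 and Chebyshev's inequality, this has probability at most $2^\Lambda(C/t^2)^{\Lambda/2}$. Allowing for the $m$ coordinates and for rounding, there is $C'$ such that
$$\Pr(|q(x)-\beta(x)|>t\tau)\le(C'/t)^\Lambda\quad\text{for all }t>0.$$
Take $C_0=eC'$ and integrate this tail bound. $\square$

**Lemma A.3.** *There is a constant $A$ with the following property. For each $\eta>0$ there is $\theta\in(0,1/2)$ such that, for all sufficiently large $\Lambda$, we have $\sum_jK_j\le\Lambda$, and*
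$$\sup_{\phi\in\Phi}|E_*T_x(\phi)-\phi(\beta(x))|\le C\tau/\Lambda\quad\text{for every good }x.$$

**Proof of Lemma A.3.** Fix a good $x$ and write $q=q(x)$. Let $\delta_j=E_*Z_j(x)$ and $\delta=\sum_j\delta_j=E\hat\beta_{h_J}(x)-q$. By Lemma A.1 we can choose $A$ so that
$$|\delta_j|\le A\tau2^{-ja},\qquad (E_*|Z_j(x)|^2)^{1/2}\le A\tau2^{j(d+2)/2},\qquad |\delta|\le A\tau.$$
Let $|\omega|\le1/b$. Since $a+(d+2)/2=B/2$,
$$|\omega^T\delta_j|\le t_j,\qquad (E_*|\omega^TZ_j(x)|^2)^{1/2}\le t_j2^{jB/2}. \tag{A.10}$$

The series $\sum_j(j+1)2^{-ja}$ converges and $J=O(\log\Lambda)$. Hence, with $C$ not depending on $\theta$,
$$\sum_{j=0}^J(j+1)K_j\le C\theta\Lambda+C\sqrt\Lambda\log^2\Lambda. \tag{A.11}$$
In particular there are enough blocks when $\theta$ is small and $\Lambda$ is large.

We first bound the second moment of $\Pi_x$. Distinct factors in (5) use distinct blocks. By independence, Minkowski's inequality and (A.10),
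$$(E_*|\Pi_x(\omega)|^2)^{1/2}\le\prod_j\sum_{k\le K_j}\frac{(t_j2^{jB/2})^k}{k!}\le\prod_j2^{jK_jB/2}e^{t_j}\le e^{\eta\Lambda}.$$
The last inequality follows from (A.11) when $\theta$ is small relative to $\eta$ and $\Lambda$ is large. The truncation in (5) therefore changes the conditional mean by at most $e^{2\eta\Lambda}/e^{3\eta\Lambda}=e^{-\eta\Lambda}$.

Next we compute the mean. By independence,
$$E_*\Pi_x(\omega)=\prod_j\sum_{k\le K_j}\frac{(\mathrm i\omega^T\delta_j)^k}{k!}.$$
The $j$th factor differs from $e^{\mathrm i\omega^T\delta_j}$, which has modulus one, by at most
$$\frac{t_j^{K_j+1}}{(K_j+1)!}\le\Big(\frac{et_j}{K_j+1}\Big)^{K_j+1}\le e^{-\sqrt\Lambda}.$$
Consequently $|E_*\tilde\Pi_x(\omega)-e^{\mathrm i\omega^T\delta}|\le C\Lambda e^{-\sqrt\Lambda}$. Fourier inversion gives
$$\sup_z|E_*\hat w_x(z)-w_b(z-\delta)|\le Cb^{-m}\Lambda e^{-\sqrt\Lambda}.$$

We now make three replacements in $E_*T_x(\phi)$.

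First, replacing $E_*\hat w_x(z)$ by $w_b(z-\delta)$ costs at most $C\tau\Lambda^{m+1}e^{-\sqrt\Lambda}$.

Second, extending the integral to $\mathbb R^m$ costs at most $Cb$. Indeed, $|z|>R\ge2|\delta|$ implies $|z|\le2|z-\delta|$, and $w$ has a finite first moment.

The result is $\int\phi(q+z)w_b(z-\delta)\,dz$. Third, replacing this by $\phi(q+\delta)$ costs at most $Cb$.

Finally, $|q+\delta-\beta(x)|\le C\tau2^{-Ja}\le C\tau/\Lambda$ by Lemma A.1, and $b\le C\tau/\Lambda$. $\square$

The last lemma of this appendix is the moment matching argument of Lepski et al. (1999) and Cai & Low (2011), in the form that we need.

**Lemma A.4.** *Let $\xi_i\sim N(\lambda_i\vartheta_i,1)$, $i\le N$, be independent, with known $\lambda_i$ such that $\lambda_i^2\le\Lambda$. Suppose that either (i) $N=\Lambda=1$, or (ii) $\log N\asymp\Lambda$ and $\Lambda$ is sufficiently large. Then there is a prior on $[-1,1]^N$, depending only on $N$ and $\Lambda$, under which every estimator of $\sum_i|\vartheta_i|$ has expected absolute error at least $cN/\Lambda$. In case (i) the prior is uniform on $\{0,1\}$.*

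**Proof of Lemma A.4.** In case (i) the total variation distance between the two possible laws is less than $1/2$, which gives the claim.

In case (ii), let $K=\lceil\max(4e\Lambda,\log_2(8N))\rceil$, so that $K\asymp\Lambda$. There are probability measures $\pi_0,\pi_1$ on $[-1,1]$ whose moments agree up to order $K$ and which satisfy
$$\int|t|\,d\pi_1-\int|t|\,d\pi_0\ge c_3/K,$$
where $c_3>0$ is absolute. This is the dual form of Bernstein's theorem on polynomial approximation of $|t|$; see Cai & Low (2011, Lemma 1).

Under $\pi_r$, the density of $\xi_i$ relative to $N(0,1)$ is $\sum_k\lambda_i^k(\int t^kd\pi_r)\mathrm{He}_k/k!$. The Hermite polynomials $\mathrm{He}_k$ are orthogonal with squared norms $k!$. By the Cauchy–Schwarz inequality, the total variation distance between the two laws of $\xi_i$ is at most
$$\Big(\sum_{k>K}\frac{\Lambda^k}{k!}\Big)^{1/2}\le\Big(\sum_{k>K}4^{-k}\Big)^{1/2}\le2^{-K}.$$
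The distance between the two product laws is then at most $N2^{-K}\le1/8$. Every test between them has average error probability at least $7/16$.

Take as prior the equal mixture of $\pi_0^{\otimes N}$ and $\pi_1^{\otimes N}$. Under the two components, the means of $\sum_i|\vartheta_i|$ differ by at least $c_3N/K$, and the variances are at most $N$. Since $N/K^2\to\infty$, the sum is within $c_3N/(4K)$ of its component mean with probability $1-o(1)$.

Suppose an estimator had error below $c_3N/(4K)$ with probability above $3/4$. Comparing it with the midpoint of the two means would give a test with average error at most $1/4+o(1)$, a contradiction. The expected error is therefore at least $c_3N/(16K)$. $\square$

## Appendix B. Two Geometric Lemmas

The first lemma shows that pooling is always possible when $ma<d$ or $ma=d>m$.

**Lemma B.1.** *Let $\|g\|_s\le L$, and define $\Gamma$ as in Appendix A. For small $H$:*

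*(i) if $ma<d$, then $\Gamma\le CH^{(d-ma)/2}$;*

*(ii) if $ma=d$ and $m<d$, then $\Gamma\le C(\log(1/H))^{-c}$.*

**Proof of Lemma B.1.** For a measurable set $E$, define $\Gamma(E)$ by replacing $S_q$ with $S_q\cap E$. By Minkowski's inequality, $\Gamma(E)$ is subadditive in $E$. Let $N(E)$ be the number of $q$ for which $S_q$ meets $E$, and let $v(E)=\max_{q,I}|S_q\cap E\cap I|$. The bounded overlap of the $S_q$ and the Cauchy–Schwarz inequality give
$$\Gamma(E)\le C|E|,\qquad \Gamma(E)\le C\big(N(E)\,v(E)\big)^{1/2}. \tag{B.1}$$
We always have $N(E)\le CH^{-ma}$ and $v(E)\le H^d$. This proves (i).

In (ii) we have $a>1$. Let $\epsilon$ be a power of $1/2$ within a factor of two of $(\log(1/H))^{-1/(d+1)}$. Write $\operatorname{osc}_PF$ for the diameter of $F(P)$.

Call a dyadic cube $I$ of side $H$ *steep* if $\operatorname{osc}_I\beta>\tau/\epsilon$, and *flat* otherwise. Call a dyadic cube of side $\rho\ge H^{1/2}$ *filled* if each of its dyadic subcubes of side $\epsilon\rho$ contains a flat cube. Here $\epsilon\rho\ge H$ for small $H$. Let $E_1$ be the union of the steep cubes, $E_2$ the union of the filled cubes, and $E_3$ the complement of $E_1\cup E_2$.

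*Steep cubes.* The inequality of Brudnyi & Ganzburg (1973) states that, for a polynomial $\pi$ of degree at most $k$, a cube $I\subset\mathbb R^d$ and a set $S\subset I$ of positive measure,
$$\sup_I|\pi|\le(4d\,|I|/|S|)^k\sup_S|\pi|.$$
On a cube $I$ of side $H$, the function $\beta$ is within $C\tau$ of its Taylor polynomial $\pi_I$, which has degree less than $a$. If $I$ is steep, then for every $q$ some coordinate of $\pi_I-q$ has supremum norm at least $c\tau/\epsilon$ on $I$. That coordinate is at most $C\tau$ in absolute value on $S_q\cap I$. Hence $v(E_1)\le C\epsilon^{1/a}H^d$, and (B.1) gives
$$\Gamma(E_1)\le C\epsilon^{1/(2a)}. \tag{B.2}$$

*Filled cubes.* If $F$ has bounded Hölder norm of order $t>1$ and $P$ is a cube of side $\rho$, then
$$\sup_P|DF|\le C(\rho^{-1}\operatorname{osc}_PF+\rho^{t-1}). \tag{B.3}$$
Indeed, the Taylor polynomial approximates $F$ within $C\rho^t$, and its derivative approximates $DF$ within $C\rho^{t-1}$. For polynomials of bounded degree, the bound follows from scaling and the equivalence of norms.

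By (B.3), $|D\beta|\le CH^{a-1}/\epsilon$ on flat cubes. Let $P$ be a filled cube of side $\rho$. Put $M=\sup_P|D\beta|$ and $\alpha=\min(1,a-1)$. For $x,x'\in P$ with $|x-x'|\le\sqrt d\,\epsilon\rho$,
$$|D\beta(x)-D\beta(x')|\le C\epsilon^\alpha(M+\rho^{a-1}).$$
If $a\le2$, this follows from the Hölder condition. If $a>2$, it follows from (B.3) applied to $F=D\beta$.

Every point of $P$ is within $\sqrt d\,\epsilon\rho$ of a flat cube inside $P$. Therefore
$$M\le CH^{a-1}/\epsilon+C\epsilon^\alpha(M+\rho^{a-1}).$$
For small $H$ the term $C\epsilon^\alpha M$ can be absorbed on the left. Since $\rho\ge H^{1/2}$, we also have $H^{a-1}/\epsilon\le\epsilon^\alpha\rho^{a-1}$ and $\tau\le\epsilon^\alpha\rho^a$. It follows that $\operatorname{osc}_P\beta\le C\epsilon^\alpha\rho^a$. Using $ma=d$,
$$N(P)\le C(\epsilon^\alpha\rho^a/\tau)^m=C\epsilon^{\alpha m}|P|H^{-d}.$$
The maximal filled cubes are disjoint and cover $E_2$. Summing over them gives $N(E_2)\le C\epsilon^{\alpha m}H^{-d}$. By (B.1),
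$$\Gamma(E_2)\le C\epsilon^{\alpha m/2}. \tag{B.4}$$

*The remaining set.* A dyadic cube of side $\epsilon^k\ge H^{1/2}$ that meets $E_3$ is not filled. One of its subcubes of side $\epsilon^{k+1}$ therefore consists entirely of steep cubes and misses $E_3$. Thus the total volume of the cubes that meet $E_3$ shrinks by a factor of at least $1-\epsilon^d$ from side $\epsilon^k$ to side $\epsilon^{k+1}$. There are at least $\log(1/H)/(2\log(1/\epsilon))$ such values of $k\ge0$. Hence, for small $H$,
$$|E_3|\le\exp\Big(-\frac{\epsilon^d\log(1/H)}{2\log(1/\epsilon)}\Big)\le\exp\Big(-\frac c{\epsilon\log(1/\epsilon)}\Big)\le\epsilon.$$
By (B.1), $\Gamma(E_3)\le C\epsilon$. Together with (B.2) and (B.4), this proves (ii). $\square$

The second lemma constructs the terraces. It adapts the idea of Whitney (1935) to gradient fields and to terraces whose total volume is bounded below.

**Lemma B.2.** *Suppose that $ma\ge d$. For every integer $Q\ge1$ there are a function $g^\circ$ with $\|g^\circ\|_s\le1/2$ and $2^{dQ}$ disjoint cubes in $[0,1]^d$, with a common side in $[2^{-Q-1},2^{-Q}]$, such that $\nabla_mg^\circ$ is constant on each cube. The values on different cubes are at least $\Delta$ apart, where*
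$$\Delta=c\,2^{-Qa}\quad\text{if }ma>d,\qquad \Delta=c\,2^{-Qa}Q^{-s-1}\quad\text{if }ma=d.$$

**Proof of Lemma B.2.** Let $\epsilon_1,\dots,\epsilon_Q$ be positive numbers with sum at most $1/2$, to be chosen below. The cube of level 0 is $[0,1]^d$. Split each cube of level $j-1$ into $2^d$ congruent cells, and shrink each cell about its center by the factor $1-\epsilon_j$. The resulting cubes are those of level $j$. Their side is $2^{-j}\prod_{i\le j}(1-\epsilon_i)$, which lies in $[2^{-j-1},2^{-j}]$.

For each cell $P$ of level $j$, choose a smooth cutoff $\chi_P$ that is supported in the interior of $P$ and equals one on a neighborhood of the shrunken cube. It can be chosen with derivatives of order $k\le p+1$ bounded by $C(\epsilon_j2^{-j})^{-k}$.

The position of $P$ in its parent is described by bits $\varsigma_0,\dots,\varsigma_{d-1}\in\{0,1\}$. With $e_1,\dots,e_m$ the coordinate vectors of $\mathbb R^m$, put
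$$v_P=\Delta\sum_{i=0}^{d-1}\varsigma_i\,2^{\lfloor r_i/m\rfloor}\,e_{1+(r_i\bmod m)},\qquad r_i=d(Q-j)+i.$$
Let $\bar x$ denote the first $m$ coordinates of $x$, and let $o_P$ be the lower corner of $P$. Define
$$g^\circ=\sum_{j=1}^Qg_j,\qquad g_j(x)=\sum_{P\text{ a cell of level }j}\chi_P(x)\,v_P^T(\bar x-\bar o_P).$$

On a cube of level $Q$, the vector $\nabla_mg^\circ$ is the sum of the $v_P$ over the $Q$ cells that contain the cube. Each of the $dQ$ bits that identify the cube occupies its own binary digit of one coordinate of this sum divided by $\Delta$. Different cubes therefore receive different points of $\Delta\mathbb Z^m$.

It remains to bound the norm. At level $j$ we have $|v_P|\le C\Delta2^{(Q-j)d/m}$, and the summands of $g_j$ have disjoint supports. The derivatives of $g_j$ of order $k\le p+1$ are thus bounded by
$$C\Delta\,2^{(Q-j)d/m}\,2^{-j}(\epsilon_j2^{-j})^{-k}.$$
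Put $\gamma=a-d/m\ge0$. By (A.2),
$$\|g^\circ\|_s\le C\Delta\,2^{Qa}\sum_{j=1}^Q2^{-(Q-j)\gamma}\,\epsilon_j^{-s}.$$
If $\gamma>0$, take $\epsilon_j=c'2^{-(Q-j)\gamma/(2s)}$ with $c'$ small. The sum is then bounded uniformly in $Q$. If $\gamma=0$, take $\epsilon_j=1/(2Q)$. The sum then equals $2^sQ^{s+1}$. In both cases the stated $\Delta$, with $c$ small, gives $\|g^\circ\|_s\le1/2$. $\square$
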